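# A Parity Law for Fixed Block Consensus Weights in Dynamic Convex Optimization over Noisy Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the distributed subgradient method of Cavalcante and Stańczak, $N$ agents with time-varying costs combine $M$-dimensional estimates over noisy links. The weight of a link may be an $M\times M$ block, yet only multiples of the identity are used. We ask which blocks keep the method convergent for all cost sequences, and how much faster they can make it. We answer both questions for tree networks with a fixed, average-preserving weight matrix of bounded gain, assuming that the common minimizers have nonempty interior. First, convergence holds for all costs exactly when the matrix is stable and every link block has a positive semidefinite symmetric part. Second, the best consensus time among these matrices depends on the parity of $M$. For odd $M$ it is $N+\tau_1/M$ up to absolute constants, where $\tau_1$ is the optimum for scalar weights. For even $M$ and bounded degree, we determine it up to a factor $O(\log N)$, and it can be as small as order $\sqrt N$. As an application, consider noisy averaging on a path in a fixed odd dimension, with fixed accuracy and total noise power. Appending one coordinate that carries no data lowers the optimal number of iterations from order $N^4$ to order $N^2$.

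## I. INTRODUCTION

Agents that learn from streaming measurements must agree on a minimizer of functions that keep changing. Cavalcante and Stańczak [1], building on [2], [3], solve this problem over noisy links by alternating two operations:

1) *Local step:* each agent applies a relaxed subgradient projection for its current cost.
2) *Consensus step:* the agents apply a weight matrix, damped by a square-summable gain $\beta[i]$ that suppresses the noise.

Their weight matrix consists of $M\times M$ blocks and must be nonexpansive. Square-summable gains make the latter requirement unnecessary, because a skew-symmetric term increases the squared error only by a factor $1+O(\beta[i]^2)$. The device that suppresses noise therefore also permits blocks that rotate the estimates. The changing costs work in the opposite direction. They can turn each estimate independently and so destabilize a matrix that is harmless in plain averaging. We study what can be achieved between these two effects.

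Much is known about the speed of averaging. Symmetric scalar weights can be optimized by semidefinite programming [4], but smooth time-invariant rules with a scalar state need order $N^2$ rounds on a path [5]. Known accelerations add memory [6], lift the state space [7], schedule the weights [8], or give up the average [9]. Matrix weights [10], a common rotation of the coordinates [11], and complex weights [12], [13] have also been studied. To our knowledge, this literature determines neither which blocks tolerate time-varying costs nor the best speed of such blocks.

We prove an exact convergence criterion on trees and then optimize over the matrices that satisfy it. In odd dimension the consensus time is at least of order $N$ on every tree, and blocks improve on scalars by a factor $O(M)$ at most. Together, these two obstructions give the optimal order. In even dimension both can be overcome, and the optimum is governed by the spacing of large branches.

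Several ingredients are borrowed. Acceleration by an antisymmetric term appears in [14], and our pairs of opposite rotations imitate the synthesis of an inductor from gyrators [15]. We also use heavy paths [16] and a resolvent argument of Gearhart–Prüss type (compare [17]). Turning an estimate by many small projections is the familiar divergence mechanism for adaptive projection methods (see [3] and [1, footnote 7]).

Section II fixes notation and Section III states the problem. Section IV contains the main results, which Section V applies to noisy averaging. The proofs are in the appendices.

## II. PRELIMINARIES

Norms are Euclidean or spectral. The conjugate transpose of $x$ is $x^*$, and $\iota$ is the imaginary unit. For a vector $g=(g_k)$ indexed by agents, we write $g(S)=\sum_{k\in S}g_k$ and $\|g\|_S^2=\sum_{k\in S}\|g_k\|^2$. Thus
$$\|g(S)\|^2\le |S|\,\|g\|_S^2. \tag{1}$$

Consider a tree with $N\ge3$ vertices and maximum degree $\Delta$. Let $\lambda$ be the smallest positive eigenvalue of its unweighted Laplacian. The *branches* at a vertex are the components left by deleting it. We root the tree at a centroid $o$, that is, a vertex whose branches have at most $N/2$ vertices each.

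The subtree rooted at $k$ is $S_k$, and $s_k=|S_k|$. The parent of $k$ is $p(k)$, and $[o,k]$ is the path from $o$ to $k$. For each non-leaf $k\ne o$ we fix a *heavy child* $c(k)$, a child with largest subtree.

At a vertex $k\ne o$ we *designate* the edges to $p(k)$ and, unless $k$ is a leaf, to $c(k)$. At $o$ we designate the edges to two largest branches. In all cases, the designated edges lead to the largest branches. The *cell* $U_k$ is what remains of the tree after these branches are removed. Put $m_k=|U_k|$, put $m_e=\min\{m_k,m_l\}$ for an edge $e=\{k,l\}$, and define
$$\kappa^2:=\max_{k\ne o}\ s_k\sum_{e\in[o,k]}m_e. \tag{2}$$

For $k\ne o$, a vertex of $U_k$ other than $k$ lies in the subtree of a non-heavy child of $k$. This gives the following property.

**(H)** For fixed $l$, the vertices $k\ne o$ with $l\in U_k$ lie on $[o,l]$. Their sizes $s_k$ are at most $N/2$ and decrease by at least a factor two from one to the next.

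We also need a special case of the Robbins–Siegmund theorem.

**Theorem 1 ([18]):** Let $V[i]\ge0$ be adapted to $\{\mathcal F_i\}$, and suppose that $E[V[i+1]\mid\mathcal F_i]\le(1+a_i)V[i]+c_i$ with summable constants $a_i,c_i\ge0$. Then $V[i]$ converges almost surely.

## III. PROBLEM FORMULATION

The $N\ge3$ agents form a fixed connected graph. At time $i$, agent $k$ holds an estimate $h_k[i]\in\mathbb R^M$ and a convex cost $\Theta_k[i]:\mathbb R^M\to[0,\infty)$ with zero set $\Upsilon_k[i]$. The stacked estimates are $\psi[i]$, and $\psi[0]$ is deterministic. Let $\mathcal C$ be the subspace on which all agents agree, and let $J$ be the orthogonal projection onto it.

With a fixed weight matrix $P=I-L$, the method of [1] is
$$z[i]=\psi[i]-\Phi[i],\qquad \psi[i+1]=(I-\beta[i]L)z[i]+\beta[i]n[i]. \tag{3}$$
The $k$th block of $\Phi[i]$ is $\mu_k[i]\alpha_k[i]$, where $\alpha_k[i]=\Theta_k[i](h_k[i])\,\Theta'/\|\Theta'\|^2$, $\Theta'$ is a subgradient at $h_k[i]$, and $0/0:=0$.

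**Assumption 1:** Some closed ball with center $u$ and radius $\varrho>0$ lies in every $\Upsilon_k[i]$. We put $\psi^\star=\mathbf 1\otimes u$.

**Assumption 2:**

1) The gains $\beta[i]\in[0,1]$ are deterministic, $\sum_i\beta[i]=\infty$, and $b:=\sum_i\beta[i]^2<\infty$.
2) There is $\epsilon>0$ with $\mu_k[i]\in[\epsilon,2-\epsilon]$.
3) For a filtration to which $\psi[i]$, $\Phi[i]$ and $n[i-1]$ are adapted, $E[n[i]\mid\mathcal F_i]=0$ and $E[\|n[i]\|^2\mid\mathcal F_i]\le\sigma^2$.

**Definition 1:** Let $P=[W_{kl}]$ have real $M\times M$ blocks that vanish for distinct nonadjacent agents. We call $L=I-P$ a *link matrix* if $LJ=JL=0$ and, for every $k$,
$$\sum_{l\ne k}\|W_{kl}\|\le1,\qquad \sum_{l\ne k}\|W_{lk}\|\le1.$$
A link matrix is *dissipative* if $x^TLx\ge0$ for all $x$. It is *admissible* if, whenever Assumptions 1 and 2 hold, all estimates in (3) converge almost surely to a common point.

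Doubly stochastic scalar weights satisfy the gain bounds. These bounds exclude acceleration by mere amplification, and they imply $\|L\|\le2$.

The analysis in [1] obtains agreement by bounding the series $\sum_i\beta[i]\|(I-J)z[i]\|^2$. We measure speed by its continuous-time counterpart, the *consensus time*
$$\tau(L):=\sup_{x\in\mathcal C^\perp,\ \|x\|=1}\int_0^\infty\|e^{-tL}x\|^2dt .$$
Its unit is accumulated gain, and Section V converts it into iterations. We call $L$ *stable* if $\tau(L)<\infty$, that is, if its eigenvalues on $\mathcal C^\perp$ have positive real parts.

For stable $L$, the integral is a quadratic form $x^TXx$ on $\mathcal C^\perp$, with $\|X\|=\tau(L)$ and $2x^TXLx=\|x\|^2$. Hence
$$r(L):=\max_{0\ne x\in\mathcal C^\perp}\frac{\|x\|}{\|Lx\|}\le2\tau(L). \tag{4}$$

Our goal is to describe the admissible matrices and to estimate
$$\tau_M:=\inf\{\tau(L):L\text{ is admissible in dimension }M\}.$$

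## IV. ADMISSIBLE AND OPTIMAL WEIGHTS

We begin with the structure of link matrices on trees. For an edge $e=\{k,p(k)\}$, write $S_e=S_k$.

**Lemma 1:** Let $L$ be a link matrix on a tree.

1) The two directions of an edge $e$ carry the same block $W_e$. Moreover, $L$ is dissipative if and only if $W_e+W_e^T\succeq0$ for all $e$.
2) If $g=Lx$ and $e=\{k,p(k)\}$, then $q_e:=g(S_e)=W_e(x_k-x_{p(k)})$. The matrix $L$ is invertible on $\mathcal C^\perp$ if and only if all $W_e$ are invertible. In that case, also for complex $x$,
$$g^*x=\sum_e q_e^*W_e^{-1}q_e. \tag{5}$$

*Proof:* See Appendix I.

The next theorem identifies the admissible matrices. It also shows that $\tau(L)$ controls disagreement for arbitrary costs.

**Theorem 2:** Let $L$ be a link matrix, and let Assumptions 1 and 2 hold.

1) On any connected graph, a stable dissipative $L$ is admissible. Almost surely, bounded subgradients imply $\Theta_k[i](h_k[i])\to0$. If $d(h_k[i],\Upsilon_k[i])\to0$ for all $k$, as happens when the costs are distance functions, then the limit lies in the closure of $\liminf_i\bigcap_k\Upsilon_k[i]$.

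2) For such $L$, with $D^2:=e^{4b}(\|\psi[0]-\psi^\star\|^2+\sigma^2b)$,
$$E\Big[\Big(\sum_i\beta[i]\,\|(I-J)z[i]\|^2\Big)^{1/2}\Big]\le e^{2b}\Big(2D+\frac{D^2}{2\varrho}\Big)\sqrt{\tau(L)} .$$
With zero costs and no noise, the series is at least $e^{-2b}r(L)/8$ for some unit vector $\psi[0]$.

3) On a tree, every admissible $L$ is stable and dissipative. If either property fails, then for every gain sequence in Assumption 2 there is a noiseless instance whose estimates do not converge to a common point. In this instance $\mu_k[i]=1$, and each cost is zero or the distance to a half-space containing the unit ball.

*Proof:* See Appendix II.

For $M=1$ and weights $w_e>0$, equation (5) gives
$$2\tau(L)=\max_{f\perp\mathbf 1,\ \|f\|=1}\ \sum_e f(S_e)^2/w_e . \tag{6}$$
The maximum equals $1/\lambda$ when all $w_e=1$. Consequently $1/(2\lambda)\le\tau_1\le\Delta/(2\lambda)$. We can now state the main result.

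**Theorem 3:** On a tree with $N\ge3$ vertices, the following hold.

1) If $M$ is odd, then
$$\frac17\Big(N+\frac{\tau_1}{M}\Big)\le\tau_M\le240\Big(N+\frac{\tau_1}{M}\Big).$$

2) If $M$ is even, then
$$\frac{\kappa}{6\sqrt\Delta}\le\tau_M\le\min\{120\,\Delta\,\kappa\log_2(2N),\ 144N\}.$$

3) If $M$ is even and every edge has an endpoint of degree at most two, then
$$\frac1{3\sqrt\lambda}\le\tau_M\le\frac{32\Delta}{\sqrt\lambda}.$$

4) In every dimension, an admissible $L$ has $\tau(L)\ge1/(2\lambda)$ if its blocks are symmetric or if $\|I-L\|\le1$.

Each lower bound also holds for $r(L)/2$, for every admissible $L$ covered by the item. The upper bounds are attained by explicit weights.

*Proof:* See Appendix III.

Item 4) covers the fixed link matrices permitted in [1]. On trees of bounded degree, those matrices therefore gain at most a constant factor over scalar weights. The upper bounds in items 1)–3) extend to any connected graph through a spanning tree.

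**Remark 1:** Equation (5) explains the role of parity. Regard $W_e^{-1}$ as the impedance of edge $e$. In even dimension an impedance can be almost skew-symmetric, and opposite impedances on consecutive edges nearly cancel. In odd dimension every block has a real eigenvalue. Admissibility forces this eigenvalue to be positive and forbids negative resistance in the other directions. Every edge thus retains a resistance that nothing can cancel. It can only be spread over the $M$ coordinates.

The upper bounds rest on the following criterion.

**Lemma 2:** Let $A$ be an invertible operator on a finite-dimensional complex inner product space. Suppose that, for all $x$ and $g=Ax$,
$$0\le\operatorname{Re}g^*x\le\Lambda\|g\|^2,\qquad |\operatorname{Im}g^*x|^2\le\Lambda\|g\|^2\operatorname{Re}g^*x .$$
Then $\int_0^\infty\|e^{-tA}x\|^2dt\le16\Lambda\|x\|^2$.

*Proof:* See Appendix I.

## V. EXEMPLARY APPLICATION: AVERAGING OVER NOISY LINKS

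### A. System model

Let all costs be zero, and let $\sigma\ge1$ and $0<\delta\le1/2$. Define $K(L)$ as the least $K$ for which some gains $\beta[0],\dots,\beta[K-1]\in[0,1]$ guarantee
$$E\|\psi[K]-J\psi[0]\|^2\le\delta^2$$
for all $\|\psi[0]\|\le1$ and all noise satisfying Assumption 2.3.

**Corollary 1:** There is an absolute constant $C$ such that every stable dissipative link matrix satisfies
$$\frac{r(L)^2\sigma^2}{4e\,\delta^2}\le K(L)\le C\,\frac{\tau(L)^2\sigma^2}{\delta^2}\log^2\frac2\delta .$$

*Proof:* See Appendix IV.

### B. Three networks

Table I follows from Theorem 3 and three elementary estimates. On the path, $\lambda$ has order $N^{-2}$. On both binary trees, subtree sizes decay geometrically along root paths, so (1) and (6) give $\tau_1=O(N)$. On the complete binary tree, a vertex of depth two in (2) gives $\kappa=\Omega(N)$.

**TABLE I. Order of the optimal consensus time**

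| Network | $M=1$ | $M$ odd | $M$ even |
|---|---|---|---|
| Path | $N^2$ | $N+N^2/M$ | $N$ |
| Complete binary tree | $N$ | $N$ | $N$ |
| The same tree with every edge subdivided once | $N$ | $N$ | $\sqrt N$ |

For fixed $\sigma$ and $\delta$, the optimal number of iterations has the order of the square of each entry. The last row shows that dimension two can outperform all odd dimensions, however large.

**Remark 2:** Take a path and $M=5$, the dimension used in the experiments of [1]. Every admissible matrix needs $\Omega(N^4)$ iterations. If each agent appends a sixth coordinate, initially zero, then $O(N^2)$ iterations suffice. The padded method remains valid for dynamic optimization, because costs that ignore the new coordinate still satisfy Assumption 1.

If instead every coordinate receives independent noise of unit variance, the proof of Corollary 1 gives the lower bound with $\sigma^2=M$ and the upper bound with $\sigma^2=MN$. The two counts are then $\Omega(N^4)$ and $O(N^3)$.

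## VI. CONCLUSIONS

On a tree, a fixed link matrix makes (3) converge for all time-varying costs satisfying Assumption 1 exactly when it is stable and dissipative. Within this class, we found the optimal consensus time up to absolute constants in odd dimension. In even dimension and bounded degree, we found it up to a logarithmic factor.

We have not removed that logarithm in general. Our lower bounds do not cover graphs with cycles or scheduled weights, and we make no stability claim for our weights at the undamped gain $\beta[i]=1$.

## APPENDIX I. PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Let $F=\mathbf 1_{S_e}\otimes I$ and $F'=\mathbf 1_{S_e^c}\otimes I$. Since $LJ=JL=0$,
$$F^TLF'=-F^TLF=F'^TLF .$$
Only $e$ crosses the cut, so its two blocks coincide.

We have $(Lx)_k=\sum_{l\ne k}W_{kl}(x_k-x_l)$. Summing over $S_e$ gives $q_e=W_ed_e$, where $d_e=x_k-x_{p(k)}$. Summation by parts gives $g^*x=\sum_eq_e^*d_e$. On a tree the differences $d_e$ can be prescribed independently, and they determine $x$ modulo $\mathcal C$. All assertions follow. ∎

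*Proof of Lemma 2.* The Hermitian and skew-Hermitian parts of $A^{-1}$ have norm at most $\Lambda$. Hence $\|x\|\le2\Lambda\|Ax\|$.

Let $\|x\|=1$, $\xi\in\mathbb R$, and $\eta=\|(A+\iota\xi)x\|$. Since $|x^*Ax+\iota\xi|\le\eta$, we have $\operatorname{Re}x^*Ax\le\eta$ and $|\xi|\le\eta+\sqrt{\Lambda\eta}\,\|Ax\|$. Therefore
$$\|Ax\|\le\eta+|\xi|\le2\eta+\sqrt{\Lambda\eta}\,\|Ax\| .$$
If $\eta\le1/(4\Lambda)$, this gives $1/(2\Lambda)\le\|Ax\|\le4\eta$. In every case, $\eta\ge\gamma:=1/(8\Lambda)$.

It follows that the eigenvalues of $A$ have positive real parts and that $\|(A+\iota\xi)^{-1}\|\le1/\gamma$. The resolvent identity yields
$$\|(A+\iota\xi)^{-1}x\|\le2\|(A+\gamma+\iota\xi)^{-1}x\| .$$
By Plancherel's theorem and $\|e^{-tA}\|\le1$,
$$\int_0^\infty\|e^{-tA}x\|^2dt\le4\int_0^\infty e^{-2\gamma t}\|e^{-tA}x\|^2dt\le\frac2\gamma=16\Lambda .\qquad∎$$

## APPENDIX II. PROOF OF THEOREM 2

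### A. Items 1) and 2)

Write $\tau=\tau(L)$ and $T(i,j)=\prod_{l=j}^{i-1}(I-\beta[l]L)$. Dissipativity gives $\|I-\beta L\|^2\le1+4\beta^2$, so $\|T(i,j)\|\le e^{2b}$.

For $y\in\mathcal C^\perp$, the form $V(y)=y^TXy$ satisfies
$$V((I-\beta L)y)\le V(y)-\beta\|y\|^2+4\beta^2\tau\|y\|^2. \tag{7}$$
This inequality uses only stability. Sum it along $y=T(i,j)x$, and use $\|T(i,j)\|^2\le\prod_{l=j}^{i-1}(1+4\beta[l]^2)$ in the last term. The resulting products telescope, and
$$\sum_{i\ge j}\beta[i]\,\|T(i,j)x\|^2\le e^{4b}\tau\|x\|^2\qquad(x\in\mathcal C^\perp). \tag{8}$$
Since $\sum_i\beta[i]=\infty$, a subsequence of $T(i,j)x$ tends to zero. The uniform bound on $T$ then gives $T(i,j)x\to0$.

We next use the standard finite-length argument for Fejér sequences [19, Ch. 5]. Consider an agent with $\alpha\ne0$. The subgradient inequality at $u+\varrho\Theta'/\|\Theta'\|$ gives $\alpha^T(h-u)\ge\|\alpha\|^2+\varrho\|\alpha\|$. Hence
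$$\|z[i]-\psi^\star\|^2\le\|\psi[i]-\psi^\star\|^2-2\varrho\|\Phi[i]\| .$$
Thus $a_i=E\|\psi[i]-\psi^\star\|^2$ satisfies
$$a_{i+1}\le(1+4\beta[i]^2)\,(a_i-2\varrho E\|\Phi[i]\|)+\sigma^2\beta[i]^2 .$$
Dividing by $\prod_{l\le i}(1+4\beta[l]^2)$ and summing, we obtain
$$E\sum_i\|\Phi[i]\|\le D^2/(2\varrho). \tag{9}$$

Now decompose
$$(I-J)z[i]=T(i,0)(I-J)\psi[0]-\sum_{j\le i}T(i,j)(I-J)\Phi[j]+\nu[i], \tag{10}$$
where $\nu[i]=\sum_{j<i}\beta[j]T(i,j+1)(I-J)n[j]$. Orthogonality of the noise terms and (8) give
$$E\sum_i\beta[i]\|\nu[i]\|^2\le e^{4b}\tau\sigma^2b .$$
Apply the triangle inequality in the $\beta$-weighted $\ell^2$ norm to (10), and then use (8) and (9). This proves the upper bound in item 2).

For the lower bound, take a unit vector $x\in\mathcal C^\perp$ with $\|Lx\|=1/r(L)$. Since $L$ commutes with $T$,
$$\|T(i,0)x-x\|\le\frac{e^{2b}}{r(L)}\sum_{j<i}\beta[j]. \tag{11}$$
So $\|T(i,0)x\|\ge1/2$ until the accumulated gain exceeds $e^{-2b}r(L)/2$. This proves the lower bound.

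We turn to convergence. The first two terms in (10) tend to zero almost surely, the second by (9) and dominated convergence. By Theorem 1, $\|\nu[i]\|^2$ converges, and its limit is zero because $\sum_i\beta[i]\|\nu[i]\|^2<\infty$. The increments of $J\psi[i]$ are $-J\Phi[i]+\beta[i]Jn[i]$. They sum to an absolutely convergent series plus an $L^2$-bounded martingale. Hence all estimates converge to one point $\hat h$.

By (9), $\alpha_k[i]\to0$. This gives the assertions on bounded subgradients and on distance functions.

Finally, suppose that $d(h_k[i],\Upsilon_k[i])\to0$, and choose $y_i\in\Upsilon_k[i]$ with $y_i\to\hat h$. For $0<t<1$,
$$(1-t)\hat h+tu=(1-t)y_i+t\Big(u+\frac{1-t}{t}(\hat h-y_i)\Big)\in\Upsilon_k[i]$$
for all large $i$. This holds for every $k$. Letting $t\to0$ completes item 1).

### B. Item 3)

If $L$ is not stable, it has a left eigenvector $w$ in the complexification of $\mathcal C^\perp$ whose eigenvalue has nonpositive real part. With zero costs, $|w^*\psi[i]|$ is nondecreasing. Any start with $w^*\psi[0]\ne0$ therefore fails to reach agreement.

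Now let $L$ be stable but not dissipative. Then $M\ge2$, because $L$ is symmetric when $M=1$. Choose an edge $e$ and a unit vector $d$ with $d^TW_ed<0$. Let $x^0$ equal $d$ on $S_e$ and $-d$ elsewhere. The function
$$t\mapsto \frac1N\sum_k\|(e^{-tL}x^0)_k\|$$
has value $1$ and derivative $-4d^TW_ed/N>0$ at zero. Fix $t_0>0$ at which its value is some $\theta>1$.

For any tolerance $\eta\in(0,1)$, the following three operations are available at all sufficiently late times.

*Wait.* If $J\psi\ne0$, use zero costs until $\|\psi-J\psi\|\le\eta\|J\psi\|$. This takes finitely many steps. Indeed, once $\beta\le1/(8\tau)$, inequality (7) contracts $V$ by the factor $1-\beta/(2\tau)$.

*Run.* Use zero costs until the gain accumulated in this operation first reaches $t_0$. Since $\beta[i]\to0$, the resulting matrix is within $\eta$ of $e^{-t_0L}$.

*Turn.* Given unit vectors $a_k$, move $\psi=(h_k)$ to within $\eta\|\psi\|$ of $(\|h_k\|a_k)_k$. This operation also requires $\|\psi\|$ to be sufficiently large.

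To implement a turn, join $h_k/\|h_k\|$ to $a_k$ by equally spaced unit vectors $a^0,\dots,a^H$ along a circular arc of angle at most $\pi$, with $H\ge2$. If $h_k=0$, choose $a^0$ arbitrarily. In the plane of the arc, let $c^j$ be a unit vector orthogonal to $a^j$ with $(c^j)^Ta^{j-1}\ge0$. Successive projections onto $\{h:(c^j)^Th\le0\}$ turn $h_k$ to the direction $a_k$. They retain at least the fraction $\cos^H(\pi/H)$ of its length.

As actual costs we use the distances to $\{h:(c^j)^Th\le1\}$, so that the local steps are projections onto these sets. The two stacked projections are nonexpansive, fix the origin, and differ by at most $\sqrt N$. If the gains are at most $\bar\beta$, each consensus step changes its argument by at most $2\bar\beta$ times its norm. The error of the turn is therefore at most
$$\big[1-\cos^H(\pi/H)+(1+2\bar\beta)^H-1\big]\|\psi\|+H\sqrt N .$$
It is at most $\eta\|\psi\|$ if we first choose $H$ large, then $\bar\beta$ small and $\|\psi\|$ large.

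Consider the following cycle: wait, turn to the directions of $x^0$, run, and turn all agents to one common direction. With exact operations, the cycle multiplies $\|J\psi\|$ by $\theta$. The exact maps fix the origin and have Lipschitz constants at most $e^{2t_0}$. The actual factor is therefore at least $\theta-C_0\eta$, where $C_0$ depends only on $t_0$.

Choose $\eta$ so small that this factor exceeds one and that both turns start from a vector of norm at least the cycle's initial $\|J\psi\|$. The second requirement can be met because $\|e^{-t_0L}x^0\|\ge\theta\sqrt N$. Start from a sufficiently large vector in $\mathcal C$, use zero costs until a sufficiently late time, and repeat the cycle forever. The estimates are unbounded. ∎

## APPENDIX III. PROOF OF THEOREM 3

### A. Lower bounds

Let $L$ be admissible. By Theorem 2 and Lemma 1, each $Z_e:=W_e^{-1}$ exists and has a positive semidefinite symmetric part. For unit vectors $f\perp\mathbf 1$ and $a\in\mathbb R^M$, apply (5) with $g=f\otimes a$ to get
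$$r(L)\ge\sum_ef(S_e)^2\,a^TZ_ea. \tag{12}$$
By (4), it suffices to bound $r(L)/2$ from below.

*Item 1).* Put $w_e=\|W_e\|$. Since $M$ is odd, $W_e$ has a real unit eigenvector $a_e$, and its eigenvalue lies in $(0,w_e]$. Thus
$$\operatorname{tr}Z_e\ge a_e^TZ_ea_e\ge1/w_e .$$
The numbers $w_e$ are admissible scalar weights. Averaging (12) over an orthonormal basis of $\mathbb R^M$ and using (6), we find $r(L)\ge2\tau_1/M$.

At the root, the branch sizes sum to $N-1$ and the numbers $w_e$ sum to at most one. Some root edge therefore has $|S_e|/w_e\ge N-1$. Let $f$ be the centered and normalized indicator of $S_e$. Then
$$f(S_e)^2=|S_e|(1-|S_e|/N)\ge|S_e|/2 .$$
Taking $a=a_e$ in (12) gives $r(L)\ge(N-1)/2\ge N/3$. Hence
$$r(L)/2\ge\max\{N/6,\ \tau_1/M\}\ge(N+\tau_1/M)/7 .$$

*Item 2).* Let $k$ attain the maximum in (2). Put $A=S_{c(k)}$, or $A=\{k\}$ if $k$ is a leaf. Let $B$ be a largest branch at $o$ among those not containing $k$. Both sets have at least $s_k/\Delta$ vertices. For a unit vector $a$, let $x\in\mathcal C^\perp$ solve
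$$Lx=g:=(\mathbf 1_A/|A|-\mathbf 1_B/|B|)\otimes a .$$
Then $\|g\|^2\le2\Delta/s_k$.

For each $j\in[o,k]$, remove the branches at $j$ that contain $A$ or $B$. The remaining set has at least $m_j$ vertices. Its edges have $q_e=0$, so $x$ equals $x_j$ on it. These sets are disjoint for different $j$.

Each edge $e=\{j,l\}$ of $[o,k]$ has $\|q_e\|=1$, and hence $\|x_j-x_l\|\ge1$. It follows that $m_e\le2(m_j\|x_j\|^2+m_l\|x_l\|^2)$. Summing along the path gives $\sum_{e\in[o,k]}m_e\le4\|x\|^2$. Therefore $r(L)^2\ge\kappa^2/(8\Delta)$.

*Item 3).* Let $f$ be a unit Laplacian eigenvector for $\lambda$, and let $x=f\otimes a$. The gain bounds and the Cauchy–Schwarz inequality give
$$\|Lx\|^2\le\sum_k\sum_{l\sim k}(f_k-f_l)^2=2\lambda .$$
Thus $r(L)\ge(2\lambda)^{-1/2}$.

*Item 4).* In both cases $d^TW_ed\ge\|W_ed\|^2$ for all $d$. For symmetric blocks this follows from $0\preceq W_e\preceq I$. If $\|I-L\|\le1$, it follows by applying $2x^TLx\ge\|Lx\|^2$ to $x=\mathbf 1_{S_e}\otimes d$. Hence $a^TZ_ea\ge1$ for unit $a$, and (12) gives $r(L)\ge1/\lambda$.

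### B. A common estimate

We construct impedances $Z_e$ and let $\hat L$ be the matrix with edge blocks $Z_e^{-1}$. Dividing $\hat L$ by a constant will give a link matrix, and it multiplies the consensus time by that constant. Let $g=\hat Lx$, with $x$ complex, and put
$$\mathcal R=\operatorname{Re}g^*x,\qquad \mathcal I=\operatorname{Im}g^*x .$$

Both constructions use a set $\mathcal H$ of vertices, called *hinges*. A hinge $k$ contributes $\rho_kI+\Gamma_k$ to the impedance of one designated edge and $\rho_kI-\Gamma_k$ to that of the other. Here $\rho_k>0$, and $\Gamma_k$ is real and skew-symmetric with $\|\Gamma_k\|\le1$. A leaf makes only one such contribution. All further contributions will be symmetric and positive semidefinite, so $\hat L$ is dissipative.

Let $q,q'$ be the sums of $g$ over the designated branches at $k$, a missing branch counting as zero. Then $q+q'=-g(U_k)$, and so
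$$|q^*\Gamma_kq-q'^*\Gamma_kq'|\le\|g(U_k)\|\,(\|q\|+\|q'\|).$$
The same hinge contributes $\rho_k(\|q\|^2+\|q'\|^2)$ to $\mathcal R$. By (1), (5) and the Cauchy–Schwarz inequality,
$$\mathcal I^2\le2\mathcal R\sum_{k\in\mathcal H}\frac{m_k}{\rho_k}\|g\|_{U_k}^2. \tag{13}$$

Once Lemma 2 has been applied on $\mathcal C^\perp$, admissibility follows from Theorem 2.

### C. The upper bound in item 1) and the bound $144N$

Partition the non-root vertices into maximal heavy paths $k_1,\ k_2=c(k_1),\ \dots$. Call $k_1$ a *top*. Every top $k$ satisfies $s_k\le s_{p(k)}/2$. Give the edge above a top $k$ the impedance $(s_{p(k)}/s_k)I$.

On each heavy path, let the hinges be $k_2,k_4,\dots$. Their designated edges cover every remaining edge exactly once. For a hinge $k$, use the impedances
$$\rho_kI+Q_k\pm\Gamma_k,\qquad \rho_k=m_k/s_k,\qquad \Gamma_k^T\Gamma_k=I-Q_k .$$
For even $M$, put $Q_k=0$. For odd $M$, index the coordinates modulo $M$, give $k_{2j}$ the *color* $j\bmod M$, and let $Q_k$ project onto that coordinate. In both cases $I-Q_k$ has even rank, so a skew-symmetric $\Gamma_k$ exists.

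All these impedances have inverses of norm at most one. At any vertex, the blocks on edges to children that are tops have total norm at most one, and there are at most two other edges. Hence $L=\hat L/3$ is a link matrix.

For each vertex $l$,
$$\sum_{\text{tops }k:\ l\in S_k}s_{p(k)}\le2N,\qquad \sum_{k\in\mathcal H:\ l\in S_k}m_k\le\frac N2,\qquad \sum_{k\in\mathcal H:\ l\in U_k}s_k\le N. \tag{14}$$
The terms of the first sum at least halve at each step. The second bound follows by telescoping: $m_k\le s_k-s_{k'}$ for the next vertex $k'$ toward $l$, and $m_l\le s_l$. The third bound follows from (H).

By (13) and (14), $\mathcal I^2\le2N\mathcal R\|g\|^2$. By (1) and (14), the top edges contribute at most $2N\|g\|^2$ to $\mathcal R$, and the terms $\rho_kI$ contribute at most $N\|g\|^2$. For even $M$, Lemma 2 therefore applies with $\Lambda=3N$, and $\tau(L)\le144N$.

For odd $M$ we must also bound the terms $Q_k$. We first show that every real vector $f$ satisfies
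$$\sum_{k\ne o}f(S_k)^2\le\frac2\lambda\|f\|^2. \tag{15}$$
Define $y_o=0$ and $y_k-y_{p(k)}=f(S_k)$. The left side of (15), call it $F$, equals $f^Ty$.

Restrict $y$ to one root branch and extend it by zero. The result is supported on at most $N/2$ vertices, so centering it retains at least half of its squared norm. Apply the definition of $\lambda$ to each such restriction and sum over the branches. This gives $F\ge\lambda\|y\|^2/2$. Together with $F\le\|f\|\|y\|$, it proves (15).

Fix a color, and let $f_l$ be the modulus of that coordinate of $g_l$. A hinge $k$ of this color contributes at most $2f(S_k)^2$ to $\mathcal R$ through $Q_k$. The numbers $f(S_k)$ are nonincreasing along a heavy path.

For the first hinge of this color on each path, bound $f(S_k)$ by its value at the top. By (1), (14) and $s_k\le s_{p(k)}/2$ for tops, these hinges contribute at most $2N\|f\|^2$ in total.

For every later hinge, $f(S_k)^2$ is at most the average of the corresponding squares over the $2M$ path vertices ending at $k$. These groups of vertices are disjoint. By (15), the later hinges contribute at most $2\|f\|^2/(M\lambda)$.

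Summing over the colors, we can apply Lemma 2 with
$$\Lambda=5N+\frac2{M\lambda}\le5N+\frac{4\tau_1}M .$$
Hence $\tau(L)\le48\Lambda\le240(N+\tau_1/M)$.

### D. The remaining upper bounds

Let $M$ be even, and fix an orthogonal skew-symmetric matrix $\Gamma$. Let each edge $e$ *select* one endpoint $k$ at which it is designated and for which $m_k=m_e$. Such an endpoint exists. Indeed, $e=\{k,p(k)\}$ is always designated at $k$, and if it is not designated at $p(k)$, then $U_k\subset U_{p(k)}$. Let $\mathcal H$ be the set of selected vertices, and put $\rho_k=tm_k$, with $t>0$ chosen below.

Joining the two designated edges at every non-leaf vertex partitions the edges into paths. Orient each of these paths. A hinge $k$ contributes
$$\rho_kI\pm(-1)^{\operatorname{depth}(k)}\Gamma$$
to its designated edges, with the plus sign on the incoming edge and the minus sign on the outgoing edge. There are no other contributions.

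Every edge receives one or two contributions. If it receives two, their skew-symmetric parts have the same sign. Hence $\|Z_e^{-1}\|\le1$, and $L=\hat L/\Delta$ is a link matrix.

Let $v_e$ be the sum of $m_k$ over the hinges contributing to $e$, so that $\mathcal R=t\sum_ev_e\|q_e\|^2$. Suppose that
$$\sum_ev_e\|q_e\|^2\le A_0\|g\|^2,$$
and that each vertex lies in at most $\ell$ cells of hinges. Then (13) gives $\mathcal I^2\le(2\ell/t)\mathcal R\|g\|^2$. With $t=\sqrt{2\ell/A_0}$, Lemma 2 yields
$$\tau(L)\le16\Delta\sqrt{2A_0\ell}. \tag{16}$$

In item 3), all $m_e$ equal one, so the cells of hinges are singletons. We may take $\ell=1$ and $A_0=2/\lambda$. Then (16) gives $\tau(L)\le32\Delta/\sqrt\lambda$.

For a general tree, (H) permits $\ell=\log_2(2N)$. To find $A_0$, we claim that for every $k\ne o$,
$$\sum_{j\in\mathcal H\cap[o,k]}m_j\le7\kappa^2/s_k. \tag{17}$$
By (2), the hinges selected by edges of $[o,k]$ contribute at most $\kappa^2/s_k$. Any other hinge $j$ on this path is selected by an edge to a child $c$ off the path. Thus $m_j\le m_c\le s_c$ and, by (2), $m_j\le\kappa^2/s_c$. There are two cases.

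- If $j=o$, then $N\le m_o+s_c+N/2$, so $s_c\ge N/4\ge s_k/2$. This hinge contributes at most $2\kappa^2/s_k$.
- If $j\ne o$, then $s_j=m_j+s_c\le2s_c$, so $m_j\le2\kappa^2/s_j$. Moreover $k\in U_j$. By (H), these hinges contribute at most $4\kappa^2/s_k$ in total.

This proves (17), and hence $\sum_{e\in[o,k]}v_e\le14\kappa^2/s_k$.

Fix a vertex $l$, and divide the edges of $[o,l]$ into at most $\log_2N$ dyadic classes according to $|S_e|$. Apply the last inequality at the lower endpoint of the lowest edge in a class. It shows that the class contributes at most $28\kappa^2$ to $\sum_{e\in[o,l]}v_e|S_e|$. By (1), we may take $A_0=28\kappa^2\log_2N$. Now (16) gives $\tau(L)\le120\Delta\kappa\log_2(2N)$. ∎

## APPENDIX IV. PROOF OF COROLLARY 1

Inequalities (8) and (11) also hold for finite gain sequences, with $b=\sum_{i<K}\beta[i]^2$.

For the lower bound, start at the vector $x$ of (11). Let the noise be a fixed vector of norm $\sigma$ in $\mathcal C$, multiplied by independent uniform signs. The mean square error is $\|T(K,0)x\|^2+\sigma^2b$. Hence $b\le\delta^2/\sigma^2\le1/4$ and $\|T(K,0)x\|\le1/2$. By (11) and the Cauchy–Schwarz inequality,
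$$\frac12\le \frac{e^{2b}\sqrt{Kb}}{r(L)} .$$
The lower bound follows.

For the upper bound, write $\tau=\tau(L)$ and put
$$B=\lceil\log_2(2/\delta)\rceil,\qquad K_0=\lceil968B\tau^2\sigma^2/\delta^2\rceil .$$
Use the gain $11\tau/K_0$ for $BK_0$ iterations. Then $b\le\delta^2/(8\sigma^2)\le1/32$, and in particular the gain is at most one.

Let $y$ and $y'$ be the noiseless disagreement at the start and the end of a block of $K_0$ steps. Inequality (8) and $\|T\|\le e^{2b}$ give $11\tau\|y'\|^2\le e^{8b}\tau\|y\|^2$. Each block therefore at least halves the disagreement, and the final squared bias is at most $\delta^2/4$. The noise adds at most $e^{4b}\sigma^2b\le\delta^2/4$. Since $\tau\ge1/4$ by (4), the count $BK_0$ has the stated order. ∎
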